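# A ZERO-ONE LAW FOR MIGNOT'S THEOREM IN SEPARABLE HILBERT SPACE, WITH APPLICATIONS TO ATTOUCH-WETS PROTO-DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mignot's Theorem, by which a monotone mapping on a Euclidean space is differentiable almost everywhere, is the basic existence theorem for proto-derivatives. We characterize the bounded, closed, convex, symmetric subsets $K$ of a separable Hilbert space for which it remains true, with Fréchet derivatives, for mappings with values in $K$. One constant $\Delta(K)$, defined by finite-dimensional vector fields, decides the question. If it is finite, there is a probability measure with full support for which every maximal monotone mapping with range in $K$ is Fréchet differentiable almost everywhere. If it is infinite, some continuous monotone mapping into $K$ is nowhere calm, and its inverse is nowhere Attouch-Wets proto-differentiable. For an ellipsoid the constant is finite exactly when the defining operator has finite trace. For general $K$ the threshold lies at entropy numbers of order $1/n$, up to a logarithmic factor. We also construct, for every infinite-dimensional Banach space $X$, a $C^1$ convex-concave function on $X\times\mathbb R$ that has a second-order Gâteaux expansion at no point.

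## 1. INTRODUCTION

A set-valued mapping can be differentiated by magnifying its graph around a point and passing to a limit. In infinite dimensions the outcome depends on the set convergence that is used. Let $H$ be a real, separable, infinite-dimensional Hilbert space with closed unit ball $B$, let $A:H\rightrightarrows H$, and let $u\in A(x)$. One says that $A$ is *Painlevé-Kuratowski (PK)* or *Attouch-Wets (AW) proto-differentiable* at $(x,u)$ if the sets
$$t^{-1}\big(\operatorname{gph}A-(x,u)\big)$$
converge in the corresponding sense as $t\downarrow0$. Recall that sets $C_t$ AW converge to $C$ if, for all $\rho,\varepsilon>0$ and all small $t$, each point of norm at most $\rho$ in either of the sets $C_t$, $C$ lies within $\varepsilon$ of the other set.

Levy, Poliquin and Thibault [12] studied both notions for subgradient mappings of primal-lower-nice functions. They derived each from a second-order epi-differentiability assumption on the function; see also Noll [16] for integral functionals. This leaves the question of when such derivatives exist at all.

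For maximal monotone mappings in finite dimensions the answer is Mignot's Theorem [15]. Such a mapping is differentiable almost everywhere in the interior of its domain, and its graph has a tangent space almost everywhere; see Rockafellar [18]. In $H$, the resolvent $J_A=(I+A)^{-1}$ is Gâteaux differentiable on a dense set [1], [15]. This gives PK proto-derivatives on a dense part of the graph; see Kato [9] for subgradient mappings.

AW proto-derivatives require uniform convergence of the difference quotients of $J_A$ on bounded sets (Lemma 2.1). They therefore provide expansions of the solution of $z\in x+A(x)$ that are uniform over all perturbations of $z$. But even a metric projection can be nowhere Fréchet differentiable [7]. It is natural to try to recover Mignot's Theorem from compactness, by confining the solutions to a set $K$ such as a ball of a Sobolev space.

Much is known about the related problem for convex functions. Borwein and Noll [4] showed that no finite measure makes Alexandrov's Theorem true for all continuous convex functions on $H$. Positive results for special classes appear in [4] and [14]. Wang [21] recently proved that every continuous convex function on $H$, or on any separable space of martingale type 2, has second-order Gâteaux expansions on a dense set. On $\ell_p$ with $2<p<\infty$ he obtains Fréchet expansions. His argument uses upper support functions and so needs a potential, which a monotone mapping does not have.

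We determine exactly how much compactness is needed. Let $K\subset H$ be nonempty, bounded, closed, convex and symmetric. Put
$$\Delta(K)=\sup_F\ \min_{x\in B}\operatorname{div}F(x),$$
where $F$ runs over the smooth, monotone, finite-dimensional vector fields with values in $K$ (Definition 2.2). A mapping $T$ is *calm* at $x$ if $|T(x+h)-T(x)|=O(|h|)$. We show in Theorem 4.4 that the following are equivalent:

1. $\Delta(K)<\infty$.
2. For some Borel probability measure $\mu$ with full support in $H$, every maximal monotone mapping with range in $K$ is Fréchet differentiable $\mu$-almost everywhere.
3. Every continuous monotone mapping $T:H\to K$ is calm at some point.
4. Every maximal monotone mapping with domain in $K$ is AW proto-differentiable at some point of its graph.

Thus either Mignot's Theorem holds in full for $K$, or one mapping violates it at every point.

The criterion can be computed. An ellipsoid $S(B)$, with $S$ self-adjoint and positive semidefinite, satisfies it if and only if $\operatorname{tr}S<\infty$ (Theorem 5.2). In terms of entropy numbers, $e_n(K)=O(1/n)$ is necessary, and $e_n(K)=O(n^{-1}(\log n)^{-\beta})$ with $\beta>5/2$ is sufficient (Theorem 5.3). For the unit ball of $W^{s,2}$ in $L^2$ of a $d$-dimensional cube, the condition is $s>d$.

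The counterexamples obtained from Theorems 5.2 and 5.3 are subgradient mappings of saddle functions, whose finite-dimensional second-order theory is developed in [19]. Theorem 5.5 shows that Wang's theorem fails as soon as one concave variable is added.

Several tools are borrowed. Passing through the resolvent is Mignot's device. The use of Hopf's maximal ergodic theorem [8] to obtain estimates independent of dimension follows Stein and Strömberg [20]. We apply it to a path-valued process resembling Le Gall's Brownian snake [11]. The counterexample uses oscillations of rapidly increasing frequencies, as in the Nash-Kuiper construction [10].

## 2. MONOTONE MAPPINGS WITH VALUES IN A CONVEX SET

Throughout, $H$ and $K$ are as in the introduction, and $P_E$ is the orthogonal projection onto $E$. We use the following standard facts [5, Chapter II].

**(M1)** If $A$ is maximal monotone and $\lambda>0$, then $J=(\lambda I+A)^{-1}$ maps $H$ into $\operatorname{dom}A$ and
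$$\lambda|J(z)-J(z')|^2\le\langle J(z)-J(z'),z-z'\rangle .$$
A mapping satisfying this with $\lambda=1$ is called *firmly nonexpansive*. A continuous monotone mapping defined on all of $H$ is maximal.

**(M2)** A monotone mapping with nonempty graph has a maximal monotone extension whose domain lies in the closed convex hull of the original domain.

**(M3)** A maximal monotone $T$ with bounded range has closed graph and nonempty closed convex values everywhere. As $\lambda\downarrow0$, $(\lambda I+T^{-1})^{-1}(x)$ converges to the element $T^\circ(x)$ of least norm in $T(x)$. In particular $T^\circ$ is Borel.

We call such a $T$ *Fréchet differentiable* at $x$ if $T(x)=\{p\}$ and, for some bounded linear operator $D$,
$$\sup_{p'\in T(x+h)}|p'-p-Dh|=o(|h|).$$

**Lemma 2.1.** *Let $A$ be maximal monotone, $u\in A(x)$ and $z=x+u$. Then $A$ is AW proto-differentiable at $(x,u)$ if and only if the quotients $J_t(h)=t^{-1}(J_A(z+th)-J_A(z))$ converge uniformly on bounded sets as $t\downarrow0$.*

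*Proof.* The isomorphism $(x,u)\mapsto(x+u,x)$ carries $\operatorname{gph}A$ onto $\operatorname{gph}J_A$ and preserves AW convergence. Uniform convergence on bounded sets implies AW convergence of the graphs.

Conversely, suppose the graphs converge, and use the maximum norm on $H\times H$. Given $\rho$ and $\varepsilon$, for small $t,t'$ each point $(h,J_t(h))$ with $|h|\le\rho$ is within $2\varepsilon$ of $\operatorname{gph}J_{t'}$. Since $J_{t'}$ is nonexpansive, $|J_t(h)-J_{t'}(h)|\le4\varepsilon$. □

**Definition 2.2.** Let $\mathcal F(K)$ consist of the mappings $F=F_0\circ P_E$, where $E\subset\operatorname{span}K$ is a finite-dimensional subspace and $F_0:E\to K\cap E$ is $C^\infty$ and monotone. Put $\operatorname{div}F=\operatorname{tr}DF$ and
$$\Delta(K)=\sup_{F\in\mathcal F(K)}\ \min_{x\in B}\operatorname{div}F(x).$$
Let $\Delta_0(K)\le\Delta(K)$ be the same supremum over those $F$ that are gradients.

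The class $\mathcal F(K)$ is convex and invariant under translations of the variable. Since $\langle DF(x)v,v\rangle\ge0$, the trace of $DF(x)$ over any subspace lies between $0$ and $\operatorname{div}F(x)$.

**Lemma 2.3.** *If $S$ is bounded, self-adjoint and positive semidefinite, and $S(B)\subset K$, then $\operatorname{tr}S\le\Delta_0(K)$.*

*Proof.* Suppose first that $S$ has finite rank. The convex function
$$g(x)=\max_{v\in B}\big(\langle Sv,x\rangle-\tfrac12\langle Sv,v\rangle\big)$$
has its subgradients in $S(B)$ and equals $\frac12\langle Sx,x\rangle$ on $B$. Mollify it at scale $\varepsilon$ on the range of $S$, and evaluate the gradient at $(1-\varepsilon)x$. The resulting field has divergence $(1-\varepsilon)\operatorname{tr}S$ on $B$.

In general, apply this to $S'=(SP_ES)^{1/2}$ with $E$ finite-dimensional. We have $S'(B)=SP_E(B)\subset K$ and $\operatorname{tr}S'\ge\operatorname{tr}(P_ESP_E)$. □

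**Proposition 2.4.** *Assume $\Delta=\Delta(K)<\infty$.*

1. *There is a Borel probability measure $\nu$ on $B$ such that $\int\operatorname{div}F\,d\nu\le\Delta$ for all $F\in\mathcal F(K)$.*
2. *There is an orthogonal decomposition $H=\bigoplus_{j\ge1}E_j$, with projections $\Pi_j$, such that $\sum_j2^{-j}\dim E_j<\infty$ and the numbers*
$$\kappa_n^2=\sup_{p\in K}\sum_{j>n}2^j|\Pi_jp|^2\qquad(n\ge0)$$
*are finite and tend to $0$. In particular $K$ is compact.*

*Proof.* (1) Give $B$ its weak topology, which is compact and has the same Borel sets as the norm topology. The functions $\operatorname{div}F$ form a convex subset of $C(B)$ that misses the open convex set $\{\varphi:\min\varphi>\Delta\}$. A separating functional is positive, and after normalization it is the required measure.

(2) Let $\Sigma\subset K$ be finite, with span $E$. For a probability $\pi$ on $\Sigma$ put $C_\pi=\sum_p\pi_p\,p\otimes p$, acting on $E$. By the symmetry of $K$ we have $|C_\pi^{1/2}P_Ex|\le\sup_{p\in K}\langle p,x\rangle$ for all $x\in H$. Hence $C_\pi^{1/2}P_E(B)\subset K$, and $\operatorname{tr}C_\pi^{1/2}\le\Delta$ by Lemma 2.3.

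Choose $\pi$ to maximize $\operatorname{tr}(C_\pi+\varepsilon I_E)^{1/2}$. Differentiating toward the point mass at $p\in\Sigma$ gives
$$\langle(C_\pi+\varepsilon I_E)^{-1/2}p,p\rangle\le\operatorname{tr}\big((C_\pi+\varepsilon I_E)^{-1/2}C_\pi\big)\le\Delta .$$
So $Q=\Delta(C_\pi+\varepsilon I_E)^{1/2}P_E$ satisfies $\langle p,x\rangle^2\le\langle Qx,x\rangle$ for $p\in\Sigma$. For small $\varepsilon$ it also satisfies $\operatorname{tr}Q\le\Delta^2+1$. Let $\Sigma$ increase to a dense subset of $K$ and take a weak operator cluster point. We obtain a trace class $Q\ge0$ with $\langle p,x\rangle^2\le\langle Qx,x\rangle$ for all $p\in K$.

Let $(e_i)$ be an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_i$. Choose $q_i\in\{2^{-j}:j\ge1\}$ with $\sum q_i<\infty$ and $\lambda_i/q_i\to0$. For a finite index set $I$, the choice $x=\sum_{i\in I}q_i^{-1}\langle p,e_i\rangle e_i$ shows that
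$$\sum_{i\in I}\langle p,e_i\rangle^2/q_i\le\max_{i\in I}\lambda_i/q_i .$$
Take $E_j=\operatorname{span}\{e_i:q_i=2^{-j}\}$. □

**Lemma 2.5.** *If $T$ is maximal monotone with range in $K$ and $\lambda>0$, then $T_\lambda=(\lambda I+T^{-1})^{-1}$ is the pointwise limit of a sequence in $\mathcal F(K)$.*

*Proof.* Let $(x_i)$ be dense in $H$ and put $p_i=T_\lambda(x_i)$. By (M2), the monotone set $\{(p_i,x_i-\lambda p_i):i\le m\}$ has a maximal extension $A_m$ with domain in $\operatorname{conv}\{p_1,\dots,p_m\}$. The mappings $F_m=(\lambda I+A_m)^{-1}$ are $\lambda^{-1}$-Lipschitz and agree with $T_\lambda$ at $x_1,\dots,x_m$. Hence they converge pointwise to $T_\lambda$. By (M1), $F_m$ factors through the projection onto $\operatorname{span}\{p_1,\dots,p_m\}$. Mollify it on that subspace at scale $1/m$. □

## 3. DIFFERENTIABILITY ALMOST EVERYWHERE

In this section $\Delta=\Delta(K)<\infty$. We keep the objects of Proposition 2.4 and write $P_n=\Pi_1+\dots+\Pi_n$. The letter $C$ denotes absolute constants.

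The measure $\mu$ will come from a stationary process. During a time $2^{-k}$, the process should have a fixed chance of moving as a Brownian motion in $E_1,\dots,E_k$, while changing little in the remaining spaces. The next lemma supplies the clock for such a process.

**Lemma 3.1.** *There is a Markov process $\tau(t)$ on $[0,\infty)$ that increases at unit speed between jumps, jumps from $\tau$ to $(\tau-1)^+$ at a rate at most $16$, and has the following properties.*

1. *It has an invariant probability density $\varrho$ with finite mean, and $\varrho(\tau-a)\le e^{4a}\varrho(\tau)$ for $0\le a\le\tau$.*
2. *From every starting point, $\mathbb E[\tau(0)-\min_{[0,L]}\tau]\le25\sqrt L$ for $L\ge1$.*

*Proof.* Put $g(u)=c(1+u)^{-4}$ and $\varrho(\tau)=\int_\tau^{\tau+1}g$, with $c$ chosen so that $\int_0^\infty\varrho=1$. Take the jump rate $r=g/\varrho$. Since $g(\tau+1)\le\varrho(\tau)\le g(\tau)$, we have
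$$1\le r(\tau)\le1+15/(1+\tau).$$
For $\varphi\in C_c^1[0,\infty)$, Fubini's Theorem gives
$$\int_0^\infty\Big[\varphi'(\tau)+r(\tau)\big(\varphi((\tau-1)^+)-\varphi(\tau)\big)\Big]\varrho(\tau)\,d\tau=0 .$$
These functions form a core, because the generator is a bounded perturbation of $d/d\tau$. So $\varrho$ is invariant. The rest of (1) follows from the form of $g$.

Let $M_t$ be the number of jumps up to time $t$ minus $\int_0^tr(\tau(u))\,du$. This is a martingale with $\mathbb EM_L^2\le16L$. By Doob's inequality, $M^*=\sup_{[0,L]}|M|$ has mean at most $8\sqrt L$. Let $\sigma$ be the first time at which $\tau\le2\sqrt L$. For $t\le\min(\sigma,L)$,
$$\tau(0)-\tau(t)=M_t+\int_0^t(r(\tau(u))-1)\,du\le M^*+15\sqrt L .$$
After time $\sigma$ the process can lose at most a further $2\sqrt L$. This proves (2). □

Take independent copies of this process and rescale them to $\tau_j(t)=2^{-j}\tau(2^jt)$. Attach to $\tau_j$ a path in $E_j$ that starts at $0$ and has duration $\tau_j(t)$. While $\tau_j$ increases, the path is prolonged by the increments of an independent standard Brownian motion $W_j$. When $\tau_j$ jumps down, the end of the path is erased.

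Let $\mathbf m_j$ be the law of a Brownian path in $E_j$ whose duration is independent of it and has the invariant law of $\tau_j$. Then $\mathbf m_j$ is invariant for the path process. Indeed, given the whole trajectory of $\tau_j$, the path at time $t$ is a concatenation of independent Brownian pieces.

A *state* $\omega$ consists of two points $x_0,g\in H$ and paths $\beta_j:[0,\tau_j]\to E_j$. Let $\mathbf m$ be the law under which these are independent, with
$$x_0\sim\nu,\qquad g\sim N\Big(0,\sum_j2^{-j}\Pi_j\Big),\qquad\beta_j\sim\mathbf m_j .$$
The series
$$Z(\omega)=x_0+g+\sum_j\beta_j(\tau_j)$$
converges in $H$ almost surely. **We let $\mu$ be the law of $Z$.**

Given $x_0$ and the durations, $Z$ is Gaussian with mean $x_0$ and covariance $\sum_jv_j\Pi_j$, where $v_j=2^{-j}+\tau_j$. Hence $\mu$ has full support. Put
$$\zeta_N=\sum_{j\le N}v_j^{-1}\Pi_j(Z-x_0).$$

For a firmly nonexpansive $J$, put $f_j=\sum_{e_i\in E_j}\partial_i\langle J,e_i\rangle\ge0$. We take upper derivatives here, so that $f_j$ is a Borel function defined everywhere. Wherever $\partial_iJ$ exists,
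$$|\partial_iJ|^2\le\langle\partial_iJ,e_i\rangle.\tag{3.1}$$

**Lemma 3.2.** *If $T$ is maximal monotone with range in $K$, then $\mathbb E\langle T^\circ(Z),\zeta_N\rangle\le\Delta$ for every $N$. If $J$ is firmly nonexpansive with values in $\varepsilon K$, then $\sum_j\int f_j\,d\mu\le\varepsilon\Delta$.*

*Proof.* For $F\in\mathcal F(K)$, Gaussian integration by parts gives
$$\mathbb E\langle F(Z),\zeta_N\rangle=\mathbb E\operatorname{tr}\big(P_NDF(Z)P_N\big)\le\mathbb E\operatorname{div}F(Z)\le\Delta .$$
The last step uses Proposition 2.4(1), the independence of $x_0$ and $Z-x_0$, and the translation invariance of $\mathcal F(K)$. Lemma 2.5, (M3) and dominated convergence give the first assertion. For the second, apply it to $J/\varepsilon$ and integrate by parts again. □

Fix a firmly nonexpansive $J:H\to K$. The numbers
$$m_j=\int\big(f_j+2^j|\Pi_jJ|^2\big)\,d\mu$$
have a finite sum. For $k>n$ put
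$$\Psi_{n,k}(z)=\mathbb E\langle J(z+w)-J(z),w\rangle,\qquad w\sim N\big(0,2^{-k-3}(P_k-P_n)\big).$$
By monotonicity this is nonnegative, and it does not decrease if $w$ is multiplied by a constant greater than $1$.

**Proposition 3.3.** *For $0<\lambda\le1$ and every $n$,*
$$\mu\Big\{z:\sup_{k>n}2^k\Psi_{n,k}(z)>\lambda\Big\}\le C\lambda^{-2}\sum_{j>n}m_j .$$

*Proof.* Let the paths with $j>n$ evolve, and keep the rest of the state fixed. This defines a Markov semigroup $\mathcal P_t$ that preserves $\mathbf m$. Put $\varphi=\sum_{j>n}f_j\circ Z$.

Fix $k>n$, put $s=2^{-k}$, and let $t\in(s/2,s]$. The part of the $j$th initial path that has been erased by time $t$ has duration
$$d_j=\tau_j(0)-\min_{[0,t]}\tau_j .$$
Let $G$ be the event that

- $\tau_j$ has no jump in $[0,t]$ for $n<j\le k$, and
- $d_j\le300\,s\,2^{-(j-k)/4}$ for all $j>k$.

The first condition has probability at least $e^{-32}$. For $j>k$, Lemma 3.1(2) gives $\mathbb Ed_j\le25s\,2^{-(j-k)/2}$. By Markov's inequality, the second condition has probability at least $1/2$. The two are independent. So from every initial state $G$ has probability at least $c_0=e^{-32}/2$.

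Let $Z$ and $X$ be the values of $Z(\cdot)$ at times $0$ and $t$. Put $w=\frac12\sum_{n<j\le k}W_j(t)$ and $U=Z+w$. On $G$ we have
$$X=Z+2w+y'-y .$$
Here $y$ is the sum over $j>k$ of the erased increments of the initial paths. Similarly $y'$ is the sum over $j>k$ of the surviving new increments.

Given the trajectories of all the durations, the vectors $Z-y$, $y$, $y'$, $w$ are independent, and the last three are centered Gaussian. The covariance of $y$ is $\sum_{j>k}d_j\Pi_j$. That of $y'$ has the same form, with coefficients at most $t$.

The law of $X$ is $\mu$. The law of $U$ is obtained from $\mu$ by adding $t/4$ to $\tau_j$ for $n<j\le k$. By Lemma 3.1(1),
$$\operatorname{law}(U)\le\exp\Big(t\sum_{j\le k}2^j\Big)\mu\le e^2\mu.\tag{3.2}$$

On $G$, monotonicity at the points $X$ and $U$ gives
$$\langle J(U),w+y'\rangle\le\langle J(X),w+y'\rangle+\langle J(U)-J(X),y\rangle .$$
Average this over the $W_j$. The left side becomes at least $\Psi_{n,k}(Z)$, because $y'$ is centered and independent of $U$, and $t/4\ge2^{-k-3}$. By integration by parts, the first term on the right becomes at most $t$ times the average of $\sum_{j>n}f_j(X)$. Now multiply by $1_G$ and average over the durations. Writing $\mathbb E_\omega$ for expectation given the initial state, we obtain
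$$c_0\Psi_{n,k}(Z)\le s\,\mathcal P_t\varphi+\mathbb E_\omega\big[1_G(|A_1|+|A_2|+A_3)\big],\tag{3.3}$$
where
$$A_1=\langle J(X),y\rangle,\qquad A_3=\sum_{j>k}d_jf_j(U),\qquad A_2=\langle J(U),y\rangle-A_3 .$$

Put $b_k=\sum_{j>k}2^{-(j-k)/4}m_j$, and note that $\sum_{k>n}b_k\le6\sum_{j>n}m_j$.

*Claim.* $\mathbb E[1_GA_3]\le Csb_k$ and $\mathbb E[1_G(A_1^2+A_2^2)]\le Cs^2b_k$.

*Proof of Claim.* The first bound follows from (3.2) and the definition of $G$. On $G$, the vectors $X$ and $y$ are independent given the durations. Therefore
$$\mathbb E[1_GA_1^2]=\mathbb E\Big[1_G\sum_{j>k}d_j|\Pi_jJ(X)|^2\Big]\le Cs^2b_k,$$
where we used $2^{-j}\le s$.

For $A_2$ we use the Gaussian divergence inequality [3, §5.8]. If $\xi$ is a standard Gaussian vector in $\mathbb R^N$ and $\phi:\mathbb R^N\to\mathbb R^N$ is Lipschitz, then
$$\mathbb E\big(\langle\phi(\xi),\xi\rangle-\operatorname{div}\phi(\xi)\big)^2\le\mathbb E|\phi(\xi)|^2+\mathbb E\|D\phi(\xi)\|_{HS}^2 .$$
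Apply this to finitely many normalized coordinates of $y$, conditionally on the other coordinates, the durations and $U-y$. Using (3.1) and Fatou's Lemma, we get
$$\mathbb E[1_GA_2^2]\le\mathbb E\Big[1_G\Big(\sum_{j>k}d_j|\Pi_jJ(U)|^2+A_3\max_{j>k}d_j\Big)\Big].$$
By (3.2) this is at most $Cs^2b_k$, and the Claim is proved.

Let $\eta=c_0\lambda/5$. Use $|A_i|\le\eta s+A_i^2/(\eta s)$ for $i=1,2$ in (3.3), and divide by $s$. This gives
$$c_02^k\Psi_{n,k}(Z)\le\mathcal P_t\varphi+2\eta+R_t,\qquad R_t\ge0,\quad\int R_t\,d\mathbf m\le Cb_k/\eta .$$

Now fix $N$. For $n<k<N$, average this inequality over the multiples $t$ of $2^{-N}$ in $(s/2,s]$. The result is
$$c_02^k\Psi_{n,k}(Z)\le2\varphi^*+2\eta+\bar R_k,\qquad\varphi^*=\sup_{l\ge1}\frac1l\sum_{i=1}^l(\mathcal P_{2^{-N}})^i\varphi ,$$
with $\int\bar R_k\,d\mathbf m\le Cb_k/\eta$. Hopf's maximal ergodic theorem [8], for a Markov operator preserving a probability measure, states that $\mathbf m\{\varphi^*>\eta\}\le\eta^{-1}\int\varphi\,d\mathbf m$.

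Hence, outside a set of measure at most $C\eta^{-2}\sum_{j>n}m_j$, we have $\varphi^*\le\eta$ and $\bar R_k\le\eta$ for all $n<k<N$. There $2^k\Psi_{n,k}(Z)\le\lambda$ for these $k$. Let $N\to\infty$. □

**Proposition 3.4.** *Every firmly nonexpansive $J:H\to K$ is Fréchet differentiable at $\mu$-almost every $z$, with $\|DJ(z)\|^2\le\sum_jf_j(z)$.*

*Proof.* By the theorems of Rademacher and Fubini, for $\mu$-almost every $z$ the restriction of $J$ to each space $z+P_nH$ is differentiable at $z$. These derivatives extend to one operator $D$ with $\|D\|\le1$. By (3.1), $\|D\|^2\le\sum_i|De_i|^2\le\sum_jf_j(z)$.

By Proposition 3.3, almost every $z$ also has the following property: for each $\varepsilon>0$ there is $n$ with $\Psi_{n,k}(z)\le\varepsilon^22^{-k}$ for all $k>n$. Fix such $z$, $\varepsilon$ and $n$.

For small $h\ne0$ choose $k>n$ with $2^{-k-1}<|h|^2/\varepsilon^2\le2^{-k}$. Let $w$ be as in the definition of $\Psi_{n,k}$, and put
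$$p=J(z+h)-J(z),\qquad q=J(z+w)-J(z),\qquad a=\langle q,w\rangle\ge|q|^2 .$$
From $\langle q-p,w-h\rangle\ge0$ we get
$$\langle p,w\rangle^+\le a+\sqrt a\,|h|+|h|^2\le\tfrac32(a+|h|^2).$$
Taking expectations,
$$(2\pi)^{-1/2}\,2^{-(k+3)/2}\,|(P_k-P_n)p|\le3\varepsilon^22^{-k}.$$
Hence $|(P_k-P_n)p|\le12\sqrt{2\pi}\,\varepsilon|h|$. Also $|(I-P_k)p|\le2\kappa_k2^{-k/2}=o(|h|)$. So for all small $h$,
$$|(I-P_n)(J(z+h)-J(z))|\le31\varepsilon|h| .$$

Apply this to both $h$ and $P_nh$. The vector $r=J(z+h)-J(z+P_nh)$ then satisfies
$$|r|^2\le\langle r,(I-P_n)h\rangle\le62\varepsilon|h|^2,$$
so $|r|\le8\sqrt\varepsilon|h|$. Passing to directional derivatives gives $|Dh-DP_nh|\le8\sqrt\varepsilon|h|$ on $\bigcup_NP_NH$, and hence on $H$. Since $J(z+P_nh)-J(z)-DP_nh=o(|h|)$, we conclude that
$$\limsup_{h\to0}\frac{|J(z+h)-J(z)-Dh|}{|h|}\le16\sqrt\varepsilon .$$
As $\varepsilon$ is arbitrary, the proof is complete. □

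**Theorem 3.5.** *Assume $\Delta(K)<\infty$. Every maximal monotone $T$ with range in $K$ is Fréchet differentiable $\mu$-almost everywhere. Every maximal monotone $A$ with domain in $K$ is AW proto-differentiable at $(J_A(z),z-J_A(z))$ for $\mu$-almost every $z$, and the graph of the proto-derivative there is a linear subspace.*

*Proof.* The second assertion follows from Proposition 3.4 and Lemma 2.1.

For the first, let $0<\varepsilon\le1$. The mapping $Y=(I+(\varepsilon T)^{-1})^{-1}$ is firmly nonexpansive with values in $\varepsilon K$, and
$$Y(x+\varepsilon p)=\varepsilon p\qquad\text{for }p\in T(x).\tag{3.4}$$
By Lemma 3.2 and Proposition 3.4, there is a Borel set $O_\varepsilon$ with $\mu(O_\varepsilon)\le4\varepsilon\Delta$ outside which $Y$ is Fréchet differentiable with $\|DY\|\le1/2$. Put $\Phi=I+\varepsilon T^\circ$.

*Claim 1.* If $\Phi(x)\notin O_\varepsilon$, then $T$ is Fréchet differentiable at $x$.

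*Proof of Claim 1.* Let $p=T^\circ(x)$, $z=\Phi(x)$ and $D=DY(z)$. Since $I-D$ is invertible, $z$ is isolated in $(I-Y)^{-1}(x)$. That set contains the convex set $x+\varepsilon T(x)$, so $T(x)=\{p\}$.

If $x'\to x$ and $p'\in T(x')$, then $p'\to p$, because $K$ is compact and $\operatorname{gph}T$ is closed. With $z'=x'+\varepsilon p'$, (3.4) gives
$$x'-x=(I-D)(z'-z)+o(|z'-z|),\qquad\varepsilon(p'-p)=D(z'-z)+o(|z'-z|).$$
So $T$ has the derivative $\varepsilon^{-1}D(I-D)^{-1}$ at $x$.

*Claim 2.* For every Borel set $O$, $\ \mu(\Phi^{-1}(O))\le\mu(O)+(2\varepsilon\Delta+\varepsilon^2\kappa_0^2)^{1/2}$.

*Proof of Claim 2.* Let $\Phi_N=I+\varepsilon P_NT^\circ$. On each translate of $P_NH$ this mapping does not decrease distances. Therefore it carries Lebesgue measure to a measure bounded by Lebesgue measure.

Let $\gamma$ be the Gaussian density of $P_NZ$ given $x_0$, the durations and $(I-P_N)Z$. Put $\ell=\gamma(P_N\Phi_N(Z))/\gamma(P_NZ)$. The preceding observation gives
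$$\mathbb E[\ell\,1_O(\Phi_N(Z))]\le\mu(O),\qquad\text{and in particular}\quad\mathbb E\ell\le1 .$$
Moreover
$$-\log\ell=\varepsilon\langle T^\circ(Z),\zeta_N\rangle+\frac{\varepsilon^2}2\sum_{j\le N}\frac{|\Pi_jT^\circ(Z)|^2}{v_j}.$$
By Lemma 3.2 this has mean at most $\varepsilon\Delta+\varepsilon^2\kappa_0^2/2$. The inequality $\frac12((1-\ell)^+)^2\le\ell-1-\log\ell$ now yields
$$\mu(\Phi_N^{-1}(O))-\mu(O)\le\mathbb E(1-\ell)^+\le(2\varepsilon\Delta+\varepsilon^2\kappa_0^2)^{1/2}.$$
Since $\Phi_N\to\Phi$ pointwise, Claim 2 follows for open $O$ by Fatou's Lemma. It follows for Borel $O$ by outer regularity.

By the two claims, the set where $T$ is not Fréchet differentiable has outer measure $O(\sqrt\varepsilon)$. Let $\varepsilon\downarrow0$. □

*Remark.* The measure does not depend on $T$. Countably many such mappings therefore have a common dense set of points of Fréchet differentiability. Applying the theorem to translates of $T$ shows that every translate of the exceptional set is also $\mu$-null.

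## 4. NOWHERE DIFFERENTIABLE MAPPINGS

We now turn large divergence into a failure of calmness at every point. The divergence is concentrated on thin walls, tilted slightly toward one extra variable. Near a wall the field is steep across that wall. At a point far from all the walls, it is steep in the extra variable.

**Lemma 4.1.** *Let $E$ be a Euclidean space and let $F:E\to E$ be $C^\infty$ and monotone. Let $\phi\in C^\infty(\mathbb R)$ satisfy $\phi'>0$, and let $\rho,\Lambda\ge1$. Put $c=\frac12\min_{|y|\le\rho+1}\phi'(y)$, and assume that*
$$\operatorname{div}F(x)\ge\Lambda^2/c\qquad\text{for }|x|\le\rho .$$
*Then for each $\varepsilon\in(0,1]$ there is $u\in C^\infty(E\times\mathbb R)$ with $|\nabla u|\le\varepsilon$ such that*
$$T(x,y)=\big(F(x)+\nabla_xu(x,y),\ \phi(y)-\partial_yu(x,y)\big)$$
*is monotone and has the following property. For every $z=(x,y)$ with $|x|,|y|\le\rho$ there is $h$, in $E\times\{0\}$ or in $\{0\}\times\mathbb R$, with*
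$$0<|h|\le\varepsilon,\qquad\langle T(z+h)-T(z),h\rangle\ge\tfrac{\Lambda}{16}|h|^2 .$$

*Proof.* Let $\Omega=\{(x,y):|x|,|y|\le\rho+1\}$ and $u_0(x)=\frac\varepsilon2\sqrt{1+|x|^2}$. Choose $\sigma\in(0,c)$ with $D^2u_0\ge2\sigma I$ for $|x|\le\rho+1$. Let $M(x)\ge0$ be the symmetric part of $DF(x)$.

There are finitely many unit vectors $\xi_j$ and smooth functions $a_j:E\to(0,1]$ such that
$$M(x)\le\sum_ja_j(x)\,\xi_j\otimes\xi_j\le M(x)+\sigma I\qquad(|x|\le\rho+1).\tag{4.1}$$
To obtain them, take a finite smooth partition of unity $(\psi_l)$ on this ball, with $\|M-M(x_l)\|\le\sigma/4$ on the support of $\psi_l$. The matrix $\sum_l\psi_l(x)(M(x_l)+\frac\sigma4I)$ lies between $M(x)$ and $M(x)+\frac\sigma2I$. Diagonalize each summand and add a small positive constant to every coefficient. Then split terms so that all coefficients are at most $1$.

Put $\delta_j(x)=a_j(x)/(3(\Lambda+a_j(x)))\le1/6$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$ and has integral $3$. The function
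$$b_j(x,\theta)=(\Lambda+a_j(x))\sum_{m\in\mathbb Z}\vartheta\Big(\frac{\theta-m}{\delta_j(x)}\Big)$$
is $1$-periodic in $\theta$, has mean $a_j(x)$, and satisfies $b_j-a_j\le\Lambda$. Hence there is a smooth function $U_j(x,\theta)$, periodic in $\theta$, with $\partial_\theta^2U_j=b_j-a_j$.

Take also a smooth $\chi_j(x,\theta)\in[0,1]$, periodic in $\theta$. We require that it equal $0$ when $\operatorname{dist}(\theta,\mathbb Z)\le2\delta_j(x)$, and $1$ when $\operatorname{dist}(\theta,\mathbb Z)\ge3\delta_j(x)$.

Let $\eta=\sqrt{c/\Lambda}$. Let $\alpha_1$ be a smooth cutoff with values in $[0,1]$, supported in $\Omega$ and equal to $1$ where $|x|,|y|\le\rho$. Define
$$\theta_j=N_j(\langle\xi_j,x\rangle+\eta y),\qquad\alpha_{j+1}=\alpha_j\,\chi_j(x,\theta_j),\qquad u=u_0+\sum_jN_j^{-2}\alpha_j\,U_j(x,\theta_j).$$

The function $\alpha_j$ involves only $N_1,\dots,N_{j-1}$. So as $N_j\to\infty$, the gradient of the $j$th term tends uniformly to $0$. Its Hessian differs from
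$$\alpha_j(b_j-a_j)\,(\xi_j,\eta)\otimes(\xi_j,\eta)$$
by an error that also tends uniformly to $0$. Choose $N_1,N_2,\dots\ge1/\varepsilon$ successively, so large that:

- $|\nabla u|\le\varepsilon$;
- the Hessian errors have total norm at most $\sigma$;
- $\alpha_j(z')\ge\alpha_j(z)-\frac12$ and $\delta_j(x')\ge\frac12\delta_j(x)$ whenever $z=(x,y)$ and $z'=(x',y')$ lie in $\Omega$ and $|z-z'|\le1/N_j$.

The mixed derivatives of $u$ cancel in the symmetric part of $DT$. By (4.1), on $\Omega$ the two remaining blocks satisfy
$$M+D_x^2u\ge\sum_j\alpha_jb_j\,\xi_j\otimes\xi_j\ge0,\tag{4.2}$$
$$\phi'-\partial_y^2u\ge c-\eta^2\sum_j\alpha_j(b_j-a_j).\tag{4.3}$$
Where $b_j\ne0$ we have $\chi_j=0$, so all later $\alpha_i$ vanish. Thus at most one term of the sum in (4.3) is positive, and the right side is at least $c-\eta^2\Lambda=0$. Outside $\Omega$ we have $u=u_0$. Hence $T$ is monotone.

Now let $z=(x,y)$ with $|x|,|y|\le\rho$. Suppose first that $\operatorname{dist}(\theta_j,\mathbb Z)\ge3\delta_j(x)$ for all $j$. Then $\alpha_j=1$ and $b_j=0$ at $z$ for all $j$. By (4.1) and (4.3),
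$$\phi'-\partial_y^2u\ge\eta^2\sum_ja_j\ge\eta^2\operatorname{div}F\ge\Lambda .$$
Any sufficiently small nonzero $h\in\{0\}\times\mathbb R$ will then do.

Otherwise let $j$ be the first index with $\operatorname{dist}(\theta_j,\mathbb Z)<3\delta_j(x)$. Then $\alpha_j(z)=1$. Put $l=\delta_j(x)/N_j$ and $h=(\pm4l\xi_j,0)$, so that $|h|\le1/N_j$. Choose the sign so that, along $[z,z+h]$, the phase $\theta_j$ reaches an integer within distance $3l$ of $z$. On the next piece of length $l/2$ we have $b_j\ge\Lambda$ and $\alpha_j\ge1/2$. Integrating (4.2) along the segment gives
$$\langle T(z+h)-T(z),h\rangle\ge4l\cdot\frac l2\cdot\frac\Lambda2=\frac\Lambda{16}|h|^2 .\qquad\square$$

**Lemma 4.2.** *If $\Delta(K)=\infty$, then $\Delta(K\cap W)=\infty$ for every closed subspace $W$ of finite codimension. The same holds for $\Delta_0$.*

*Proof.* By induction we may assume that $W=a^\perp$ and $K\not\subset W$. Choose $b\in\operatorname{span}K$ with $\langle a,b\rangle=1$, and put $Rp=p-\langle a,p\rangle b$. Then $R(K)\subset C_1(K\cap W)$ for some $C_1>0$.

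Let $F\in\mathcal F(K)$ have divergence at least $m$ on $B$. Convolve $F$ along $V=\operatorname{span}\{a,b\}$ with a fixed smooth probability density supported in $\frac12B\cap V$. The result $\bar F$ belongs to $\mathcal F(K)$ and has divergence at least $m$ on $\frac12B$. Its derivatives along unit vectors of $V$ are bounded by a constant $C_2$ that does not depend on $F$.

Put $r=1/(2\|R\|)$ and $\tilde F(x)=C_1^{-1}R\bar F(rR^*x)$. Then $\tilde F\in\mathcal F(K\cap W)$, and $\tilde F$ is a gradient if $F$ is. Since $R^*$ is the identity on $V^\perp$, taking the trace over $V^\perp$ gives
$$\operatorname{div}\tilde F\ge rC_1^{-1}(m-2C_2)\quad\text{on }B .$$
Since $m$ is arbitrary, the lemma follows. □

**Theorem 4.3.** *Assume $\Delta(K)=\infty$. There is a continuous monotone $T:H\to K$, with relatively compact range, that is calm at no point. Its inverse is AW proto-differentiable at no point of its graph.*

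*If $\Delta_0(K)=\infty$, one can take $T=(\nabla_1L,-\nabla_2L)$, where $L$ is a $C^1$ convex-concave function relative to an orthogonal decomposition of $H$ into two subspaces.*

*Proof.* We construct mutually orthogonal finite-dimensional spaces $H_m\subset\operatorname{span}K$ and monotone mappings $T_m:H_m\to3K\cap H_m$.

By Lemma 4.2 there is a unit vector $v_m\in\operatorname{span}K$ orthogonal to $H_1,\dots,H_{m-1}$. Let $\phi_m$ be a positive multiple of $\arctan$ with $\phi_m(\mathbb R)v_m\subset K$. Let $W$ be the orthogonal complement of $v_m$ and the earlier spaces. By Lemma 4.2 and a dilation of the variable, some $F_m\in\mathcal F(K\cap W)$ satisfies the hypothesis of Lemma 4.1 with $\phi=\phi_m$, $\rho=m$ and $\Lambda=16m4^m$.

Let $E$ be the subspace on which $F_m$ is defined, and put $H_m=E\oplus\mathbb Rv_m$. Take $\varepsilon\le1/m$ so small that $\varepsilon B\cap H_m\subset K$. Lemma 4.1 then gives $T_m$.

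Put $T=\sum_{m\ge1}4^{-m}T_m\circ P_{H_m}$. The series converges uniformly. So $T$ is continuous and monotone, and its range is a relatively compact subset of $K$.

Fix $x\in H$. For $m\ge|x|$ there is $h_m\in H_m$ with $0<|h_m|\le1/m$ such that
$$p_m:=T(x+h_m)-T(x)\in H_m,\qquad\langle p_m,h_m\rangle\ge m|h_m|^2 .$$
Thus $|p_m|\ge m|h_m|$, and $T$ is not calm at $x$.

Let $A=T^{-1}$, $z=x+T(x)$ and $k_m=h_m+p_m$. Then $k_m\to0$ and $J_A(z+k_m)-J_A(z)=p_m$. Suppose that $A$ is AW proto-differentiable at $(T(x),x)$. By Lemma 2.1 there is a fixed $t>0$ such that the vectors $p_m/|k_m|$ eventually lie within $1/4$ of $J_t(B)$. The set $J_t(B)$ is relatively compact, because $J_A$ takes its values in the range of $T$. But these vectors are mutually orthogonal and their norms tend to $1$. This is a contradiction.

If $\Delta_0(K)=\infty$, take $F_m=\nabla g_m$. With $u_m$ from Lemma 4.1, the functions
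$$L_m(x,y)=g_m(x)-\int_0^y\phi_m+u_m(x,y)$$
on $H_m$ are convex-concave and have uniformly bounded gradients. Take $L=\sum_m4^{-m}(L_m\circ P_{H_m}-L_m(0))$. The concave variable ranges over the closed span of the $v_m$. □

**Theorem 4.4.** *Let $K$ be a nonempty, bounded, closed, convex, symmetric subset of a separable infinite-dimensional Hilbert space $H$. The following are equivalent:*

1. *$\Delta(K)<\infty$.*
2. *There is a Borel probability measure $\mu$ with full support in $H$ such that every maximal monotone mapping with range in $K$ is Fréchet differentiable $\mu$-almost everywhere.*
3. *Every continuous monotone mapping $T:H\to K$ is calm at some point.*
4. *Every maximal monotone mapping with domain in $K$ is AW proto-differentiable at some point of its graph.*

*Proof.* Theorem 3.5 shows that (1) implies (2), and (2) implies (3) by (M1). Applied to $J_A$, (2) implies (4) by Lemma 2.1. If (1) fails, then (3) and (4) fail by Theorem 4.3. □

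## 5. ELLIPSOIDS, ENTROPY AND SADDLE FUNCTIONS

Upper bounds for $\Delta(K)$ come from the following observation.

**Lemma 5.1.** *If $\sup_{F\in\mathcal F(K)}\int\operatorname{div}F\,d\gamma<\infty$ for some Borel probability measure $\gamma$ on $H$, then $\Delta(K)<\infty$.*

*Proof.* Choose $\rho>0$ with $\gamma(\rho B)\ge1/2$. If $\operatorname{div}F\ge m$ on $B$, the divergence of $F(\cdot/\rho)$ has $\gamma$-integral at least $m/(2\rho)$. □

**Theorem 5.2.** *Let $K=S(B)$, where $S$ is bounded, self-adjoint and positive semidefinite. The conditions of Theorem 4.4 hold if and only if $\operatorname{tr}S<\infty$. Otherwise $\Delta_0(K)=\infty$.*

*Proof.* If $\operatorname{tr}S=\infty$, use Lemma 2.3. Otherwise let $\gamma=N(0,S)$, and take coordinates along eigenvectors with eigenvalues $\sigma_i>0$. Every $F\in\mathcal F(K)$ satisfies $\sum_iF_i^2/\sigma_i^2\le1$. Hence
$$\int\operatorname{div}F\,d\gamma=\lim_N\int\sum_{i\le N}\frac{F_i(z)z_i}{\sigma_i}\,d\gamma(z)\le\int|z|\,d\gamma(z),$$
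and Lemma 5.1 applies. □

The entropy number $e_n(K)$ is the infimum of those $\varepsilon$ for which $2^{n-1}$ balls of radius $\varepsilon$ cover $K$. Let $w(K)=\mathbb E\sup_{p\in K}\langle p,\xi\rangle$ be the Gaussian width, where $\xi$ is the isonormal process.

We need Pisier's estimate [17, Theorem 9.1]; see also [13, Lemma 2.1]. We apply it to the operator $x\mapsto\langle\cdot,x\rangle$ from $H$ to $C(K)$, for compact $K$. It gives absolute constants $c,C$ and, for each $n$, a subspace $V$ of dimension less than $n$ such that
$$w(P_{V^\perp}K)\le C\sum_{k\ge cn}k^{-1/2}(1+\log k)\,e_k(K).\tag{5.1}$$

**Theorem 5.3.**

1. *If the sequence $n\,e_n(K)$ is unbounded, then $\Delta_0(K)=\infty$.*
2. *If $e_n(K)=O(n^{-1}(\log n)^{-\beta})$ for some $\beta>5/2$, then $\Delta(K)<\infty$.*

*Proof.* (1) Let $\Sigma\subset K$ consist of $N>2$ points whose mutual distances lie in $[\varepsilon,4\varepsilon]$. Put
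$$t=\frac{\log(N/2)}{4\varepsilon},\qquad g(x)=\frac1t\log\sum_{p\in\Sigma}e^{t\langle p,x\rangle}.$$
Then $\nabla g=\sum_p\pi_p\,p$ belongs to $\mathcal F(K)$, where the probabilities $\pi_p(x)$ are proportional to $e^{t\langle p,x\rangle}$. On $B$ we have $\pi_p\le e^{4t\varepsilon}/N=1/2$. Therefore
$$\operatorname{div}\nabla g=\frac t2\sum_{p,p'}\pi_p\pi_{p'}|p-p'|^2\ge\frac{t\varepsilon^2}4=\frac{\varepsilon\log(N/2)}{16}.$$

If $\Delta_0=\Delta_0(K)$ is finite, it follows that $N\le2e^{16\Delta_0/\varepsilon}$. Apply this to maximal $\varepsilon$-separated subsets of $K$ inside balls of radius $2\varepsilon$. The covering numbers of $K$ then satisfy $\mathcal N(\varepsilon)\le2e^{16\Delta_0/\varepsilon}\mathcal N(2\varepsilon)$. Iteration gives $\log\mathcal N(\varepsilon)=O(1/\varepsilon)$, that is, $e_n(K)=O(1/n)$.

(2) By (5.1) there are subspaces $V_j$ with $\dim V_j<2^j$ and $w(P_{V_j^\perp}K)=O(2^{-j/2}j^{1-\beta})$. These widths tend to $0$, so $K$ lies in the closed span of the $V_j$.

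Let $G_j$ be the orthogonal complement of $V_1+\dots+V_{j-1}$ in $V_1+\dots+V_j$. Then $\dim G_j<2^j$. Orthogonal projections do not increase Gaussian width, so $w(P_{G_j}K)=O(2^{-j/2}j^{1-\beta})$.

Choose $0<a<\beta-5/2$ and put $q_j=2^{-j}j^{-1-2a}$. The operator $\sum_jq_jP_{G_j}$ has finite trace, so it is the covariance of a centered Gaussian measure $\gamma$ on $H$. For $F\in\mathcal F(K)$,
$$\int\operatorname{div}F\,d\gamma=\sum_jq_j^{-1}\int\langle P_{G_j}F(z),z\rangle\,d\gamma(z)\le\sum_jq_j^{-1/2}w(P_{G_j}K).$$
The terms of the last series are $O(j^{3/2+a-\beta})$, so it converges. Apply Lemma 5.1. □

**Example 5.4.** Let $H=L^2((0,1)^d)$ and let $K$ be the unit ball of $W^{s,p}$, where $s>0$, $1<p<\infty$ and $s/d>1/p-1/2$. Then $e_n(K)\asymp n^{-s/d}$; see [2] and [6]. So the conditions of Theorem 4.4 hold for $s>d$ and fail for $s<d$. For $p=2$ the set $K$ is an ellipsoid with semiaxes of order $n^{-s/d}$, and the conditions also fail for $s=d$.

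In Theorem 4.3 each block has its own concave variable. For the failure of calmness, a single one suffices.

**Theorem 5.5.** *Let $X$ be an infinite-dimensional real Banach space. There is a Lipschitz $C^1$ function $L$ on $X\times\mathbb R$, convex in the first variable and concave in the second, with the following property. For every $z\in X\times\mathbb R$ there is a direction $v$ such that*
$$\limsup_{t\to0}\ t^{-2}\big|L(z+tv)-L(z)-tL'(z)v\big|=\infty .$$

*Proof.* Apply Lemma 4.1 on $E=\mathbb R^{n}$ with
$$F=\nabla\sqrt{1+|x|^2},\quad\phi=\arctan,\quad\rho=m,\quad\Lambda=16m4^m,\quad\varepsilon=1/m .$$
For $|x|\le m$ we have $\operatorname{div}F\ge(n-1)/\sqrt{1+m^2}$, so the hypothesis holds for a large $n=n_m$. As in the proof of Theorem 4.3, we obtain smooth convex-concave functions $L_m$ on $\mathbb R^{n_m}\times\mathbb R$. They satisfy $|\nabla L_m|\le4$, and we normalize them by $L_m(0)=0$.

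Dvoretzky's Theorem, applied to $X^*$, gives linear mappings $R_m:X\to\mathbb R^{n_m}$ of norm at most $1$ such that every $h\in\mathbb R^{n_m}$ has a preimage of norm at most $3|h|$. Put
$$L(x,y)=\sum_m4^{-m}L_m(R_mx,y).$$
This function is Lipschitz, $C^1$ and convex-concave.

Fix $z=(x,y)$. For all large $m$, Lemma 4.1 gives a vector $h_m$ at the point $(R_mx,y)$. Suppose that $h_m\in\mathbb R^{n_m}\times\{0\}$ for infinitely many $m$. Lift these vectors to $\tilde h_m\in X$ with $\|\tilde h_m\|\le3|h_m|$.

Let $r(h)=L(x+h,y)-L(x,y)-L'(z)(h,0)$. Every summand of $L$ contributes nonnegatively to $r$. A differentiable convex function $\psi$ on $\mathbb R$ satisfies $\psi(2)-\psi(0)-2\psi'(0)\ge\psi'(1)-\psi'(0)$. Applying this to the $m$th summand gives
$$r(2\tilde h_m)\ge m|h_m|^2\ge\tfrac m{36}\|2\tilde h_m\|^2 .\tag{5.2}$$

Suppose that $r(th)=O(t^2)$ for every $h$. Then the closed, convex, symmetric sets
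$$\{h:r(th)\le Nt^2\text{ for }|t|\le1\},\qquad N=1,2,\dots,$$
cover $X$. By Baire's Theorem one of them is a neighborhood of $0$. This gives $r(h)=O(\|h\|^2)$, contradicting (5.2). So some $v=(h,0)$ has the required property.

In the remaining case $h_m\in\{0\}\times\mathbb R$ for all large $m$. The estimate (5.2), for the convex function $-L(x,\cdot)$, then shows that $v=(0,1)$ has the required property. □
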